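\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{n-1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\title{An iterated-logarithm law for binary adaptive embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive embedding of Valsesia and Magli keeps the signs of the $m$ random projections, out of $M$, that are largest on a reference signal. We show that its Hamming distances concentrate simultaneously for all references and all test signals, and we find the exact number of bits at which this happens. In $\mathbb{R}^n$, for large pools and small distortion $\delta$, this number is $(1+o(1))(n-1)\log\log(M/m)/(4\delta^2)$. We also obtain the exact constant for every fixed distortion, and the optimal order for finite sets at every pool size.
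\end{abstract}

\section{Introduction}

Retrieval and classification systems often replace high-dimensional signals with short codes from which distances can still be read. Random projections do so for any $N$ signals, with distortion $\delta$, in dimension $O(\delta^{-2}\log N)$ \cite{jl}, and their signs alone retain the angles \cite{charikar}. When the signals are not fixed in advance, one needs a uniform guarantee, in which a single draw of the matrix serves an infinite set. For sign random projections such guarantees have been studied extensively \cite{jacques,pv,or,dms,ds}. In particular, $O(\delta^{-2}n)$ bits suffice for the whole unit sphere of $\mathbb{R}^n$ \cite{or}.

Valsesia and Magli \cite{vm} proposed to compute $M$ projections of a reference signal and to retain the $m$ of largest magnitude. Related selection rules appear in \cite{jegou} for hashing and in \cite{pham} for inner product search. The main theorem of \cite{vm} is a Chernoff bound for the Hamming distance between a fixed reference and a fixed test signal. It leads to $m=O(\delta^{-2}\log N)$, and gives no information on infinite sets or on references that depend on the matrix. The obstacle is that each reference selects its own rows. To our knowledge, the best uniform bound available is $m=O(\delta^{-2}n\log(eM/m))$, which follows from the theory of relative approximations for classes of bounded VC dimension \cite{lls,hs}. The closest Gaussian result, by Bartl and Mendelson \cite{bm1}, concerns the number of sample points in half-spaces and also loses logarithms of the sample size.

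In this paper we prove that the Chernoff bound holds uniformly over any set of signals, and that for large pools it keeps its full exponent (Theorem~\ref{thm:main}). The number of signals is replaced by the number of references that can be distinguished at a resolution of about $1/\sqrt{\log(M/m)}$. We also prove a converse: every deviation that this bound permits does occur (Theorem~\ref{thm:converse}). As a result, when $m$ and $M/m$ grow, distortion $\delta$ on the whole sphere has a sharp threshold at
\begin{equation}\label{eq:law}
m=\frac{(n-1)\log\log(M/m)}{2\kappa(\delta)},\qquad \kappa(\delta)=\inf_{0<p<1-\delta}\kl(p+\delta\,\|\,p),
\end{equation}
where $\kl$ is the binary relative entropy and $\kappa(\delta)\sim2\delta^2$ for small $\delta$ (Corollary~\ref{cor:threshold}). The dimension may be fixed or grow at any rate. For $N$ signals and any pool size, the worst-case number of bits for small $\delta$ is of order $\delta^{-2}\min\{\log N,\ n\log\log(3M/m)\}$ (Corollary~\ref{cor:finite}).

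Our upper bound uses a chain of nets whose beginning, middle and end are treated separately, as in \cite{bm1,bm2}. Counting the signs that can change near a net point is an idea used in \cite{or,dms}. The converse combines the second moment method with concentration, as Frieze did for random graphs \cite{frieze}, and its form is that of an Erd\H{o}s--R\'enyi law \cite{er}.

\section{Proposed analysis}

\subsection{Preliminaries}

The codes do not depend on scale, so we take the signals in a set $\X\subset\Sp$, $n\ge2$, and the rows $g_1,\dots,g_M$ of the matrix $\Phi$ independent with standard Gaussian law $\gamma$. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line and are absolute unless stated otherwise.

\begin{definition}\label{def:dim}
The set $\X$ has dimension at most $d\ge1$ if, for all $x\in\X$ and $0<r\le R$, the points of $\X$ within distance $R$ of $x$ can be covered by $(2R/r)^d$ balls of radius $r$ centered in $\X$.
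\end{definition}

This is the doubling dimension, up to a constant factor. Every set has dimension at most $2n$. One can take $d=\log_2N$ for $N\ge2$ signals and $d=Cs\log(en/s)$ for $s$-sparse signals. From now on $\X$ has dimension at most $d$.

For a reference $u$, let $l(u)$ be the set of locations of the $m$ largest values of $|g_i^Tu|$, with ties broken arbitrarily. Put $\sigma_v(g)=\mathrm{sign}(g^Tv)$, with $\mathrm{sign}(0)=1$. For a triple $z=(u,v,w)$, the Hamming distance between $v$ and $w$ in the embedding adapted to $u$ is
\[
D(z)=\frac1m\,\bigl|\{i\in l(u):\sigma_v(g_i)\ne\sigma_w(g_i)\}\bigr|.
\]
We call $z$ a \emph{pair} if $w=u$. This is the case treated by the main theorem of \cite{vm}.

Let $\varphi$ and $Q$ be the standard normal density and tail function, and let $\alpha=m/M$. For $0\le b\le1/\alpha$ define $s_b\in[0,\infty]$ by $2Q(s_b)=b\alpha$. We set
\[
t=s_1,\qquad \tau=t+2,\qquad N_\tau=\text{the least number of balls of radius $1/\tau$, centered in $\X$, that cover $\X$}.
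\]
Then $\tau\sim\sqrt{2\log(M/m)}$ as $M/m\to\infty$, and $\log\tau$ is always of order $\log\log(3M/m)$. For the whole sphere, volume estimates give $\log N_\tau=(n-1)\log\tau+O(n)$. From $\alpha\ge2\varphi(t+1)$ we get $\log(1/\alpha)\le\tau^2/2$. Hence, for each $c>0$,
\begin{equation}\label{eq:tail}
e^{-c\tau^2/r}\le\alpha r\quad\text{for all $r>0$ below a constant depending only on $c$.}
\end{equation}

Let $F_z(b)$ be the probability that $\sigma_v(g)\ne\sigma_w(g)$ given $|g^Tu|=s_b$, extended by continuity to the endpoints. With $b_i(u)=2Q(|g_i^Tu|)/\alpha$, define
\[
\mu(z)=\frac1m\sum_{i\in l(u)}F_z(b_i(u)),\qquad \bar\mu(z)=\int_0^1F_z(b)\,db .
\]
The first quantity is the mean of $D(z)$ given $\Phi u$, which is the centering used in \cite{vm}. The second is deterministic and depends only on $\alpha$ and the angles in $z$. For a pair at angle $\theta$, polar coordinates give, as in Craig's formula \cite{craig},
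\begin{equation}\label{eq:curve}
\bar\mu=\frac1{\pi\alpha}\int_0^\theta\exp\Bigl(-\frac{t^2}{2\sin^2x}\Bigr)dx ,
\end{equation}
which increases continuously from $0$ to $1$. For orthogonal pairs $\mu=\bar\mu=1/2$.

For fixed $z$ and given $\Phi u$, the distance $D(z)$ is an average of $m$ independent bits \cite{vm}. Hoeffding's form of the Chernoff bound \cite[Thm.~1]{hoeffding} therefore gives\footnote{The exponents printed in \cite{vm} omit the factor $m$ that corresponds to the normalized distance. We compare with the stronger, intended statement.}
\begin{equation}\label{eq:fixed}
\Pb\bigl(\kl(D(z)\|\mu(z))>x\bigr)\le2e^{-mx},\qquad \Pb\bigl(|D(z)-\mu(z)|>\delta\bigr)\le2e^{-m\kappa(\delta)} ,
\end{equation}
where $\kl(a\|p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$. We recall that $2(a-p)^2\le\kl(a\|p)\le(a-p)^2/(p(1-p))$. Thus $2\delta^2\le\kappa(\delta)\le4\delta^2/(1-\delta^2)$. Moreover, $\kappa$ is convex, and $\kappa(\delta)/\delta^2$ extends continuously to $[0,1)$ with value $2$ at $0$.

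We need three more Gaussian facts. First, let $v^\perp$ be the component of $v$ orthogonal to $u$. The sign $\sigma_v(su+g^\perp)$ is monotone in $s>0$, and it is negative with probability $q_v(s)=Q(s\,u^Tv/\|v^\perp\|)$. The function $q_v$ is monotone, stays on one side of $1/2$, and satisfies $|sq_v'(s)|\le\varphi(1)<1/4$. The change of $F_z$ is at most the sum of the changes of $q_v$ and $q_w$, so its total variation satisfies
\begin{equation}\label{eq:var}
\mathrm{TV}(F_z)\le1,\qquad \mathrm{TV}_{[b,b']}(F_z)\le\tfrac12\log(s_b/s_{b'}).
\end{equation}
Second, for unit vectors $u,u'$ and real $s$,
\begin{equation}\label{eq:rot}
\gamma\bigl(\{g^Tu\ge s\}\sd\{g^Tu'\ge s\}\bigr)\le\tfrac12\|u-u'\|\,e^{-s^2/2}.
\end{equation}
Indeed, in the plane of $u$ and $u'$ the two sets agree inside the disc of radius $|s|$, whose complement has measure $e^{-s^2/2}$. On each larger circle they differ on a fraction at most $\theta/\pi\le\|u-u'\|/2$, where $\theta$ is the angle between $u$ and $u'$. Third, \v{S}id\'ak's inequality \cite{sidak} states that symmetric slabs are nonnegatively correlated under $\gamma$. For unit $u,v$ it implies
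\begin{equation}\label{eq:sidak}
\Pb\bigl(|g^Tu|\ge s_b,\ |g^Tv|\le x\bigr)\le b\alpha x .
\end{equation}
The standard inequalities that we use by name can be found in \cite{blm,vershynin}.

\subsection{Stability of the selected projections}

We describe the embedding by counting the rows that fall in the regions
\[
R_{u,b}=\{g:|g^Tu|\ge s_b\},\qquad W_{z,b}=R_{u,b}\cap\{\sigma_v\ne\sigma_w\},
\]
whose measures are $\alpha b$ and $\alpha\int_0^bF_z$. For a region $E$ let
\[
\Gamma(E)=\frac1m|\{i\le M:g_i\in E\}|,\qquad G(E)=\Gamma(E)-\frac{\gamma(E)}{\alpha},\qquad \Gamma_u(b)=\Gamma(R_{u,b}).
\]
One of the sets $l(u)$ and $\{i:g_i\in R_{u,b}\}$ always contains the other. Hence, for every $b$,
\begin{equation}\label{eq:nested}
|D(z)-\Gamma(W_{z,b})|\le|\Gamma_u(b)-1|,\qquad \Gamma(W_{z,b})-\bar\mu(z)=G(W_{z,b})+\int_1^bF_z .
\end{equation}
The values $b_i(u)$, $i\in l(u)$, have empirical distribution function $\min\{\Gamma_u,1\}$. Integration by parts gives
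\begin{equation}\label{eq:parts}
\mu(z)-\bar\mu(z)=-\int_0^{1/\alpha}\bigl(\min\{\Gamma_u(b),1\}-\min\{b,1\}\bigr)\,dF_z(b).
\end{equation}

Given $B\ge2$, put $b_*=\min\{B,1/\alpha\}$. Let $\F$ be the family of the regions $R_{u,b}$ and $W_{z,b}$ with signals in $\X$ and $0\le b\le b_*$. It contains $R_{u,0}=\emptyset$. Two regions of the same type are \emph{$r$-close} if their corresponding signals are within $r/\tau$ and their levels $b$ are within $r$. The bound $\varphi(s)\le C(1+s)Q(s)$, used at $s=\min\{s_b,t\}$, together with \eqref{eq:rot} shows that for $b\le b_*$
\begin{equation}\label{eq:mills}
\varphi(s_b)\le CB\alpha\tau,\qquad \gamma(R_{u,b}\sd R_{u',b})\le CB\alpha\tau\|u-u'\| .
\end{equation}

The first lemma shows that a perturbation much smaller than $1/\tau$ affects few rows, even when it is chosen with knowledge of $\Phi$.

\begin{lemma}\label{lem:local}
Let $0<r\le c$ and fix $E_0\in\F$. Every $E\in\F$ that is $r$-close to $E_0$ satisfies $\gamma(E\sd E_0)\le CB\alpha\sqrt r$. Moreover, for every integer $k\ge d$,
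\[
\Pb\bigl(\Gamma(E\sd E_0)\ge5k/m\ \text{for some such }E\bigr)\le5\bigl(CB\sqrt r\,m/k\bigr)^k .
\]
\end{lemma}

\begin{proof}
Mark the parameters of $E_0$ with the subscript $0$, and let $b_\pm$ be $b_0\pm r$ truncated to $[0,b_*]$. By monotonicity in $b$, the set $E\sd E_0$ lies in the union of five regions:
\begin{itemize}
\item[(i)] $R_{u_0,b_+}\setminus R_{u_0,b_-}$;
\item[(ii)] $R_{u,b}\sd R_{u_0,b}$ for $b=b_+$ and for $b=b_-$;
\item[(iii)] $R_{u_0,b_0}\cap\{\sigma_v\ne\sigma_{v_0}\}$ and $R_{u_0,b_0}\cap\{\sigma_w\ne\sigma_{w_0}\}$.
\end{itemize}
We show that each has measure at most $CB\alpha\sqrt r$. We also show that, for each of the five, the probability that some admissible choice of the signals puts all of $g_1,\dots,g_k$ in the region is at most $(CB\alpha\sqrt r)^k$. The lemma then follows by a union bound over at most $(eM/k)^k$ sets of $k$ rows. Region (i) is fixed and has measure at most $2r\alpha$, so both claims hold for it.

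Put $\lambda=\tau/r$. Let $T$ be the set $\{\lambda(x-x_0):x\in\X,\ \|x-x_0\|\le1/\lambda\}$ for some $x_0\in\X$, or an orthogonal projection of this set, and let $Y=\sup_{x\in T}\sum_{i\le k}|g_i^Tx|$. The set $T$ lies in the unit ball and has Gaussian width at most $C\sqrt d$ by Dudley's inequality. The Cauchy--Schwarz and Chevet inequalities give $\Ex Y\le C\sqrt k(\sqrt k+\sqrt d)\le Ck$. Since $Y$ is $\sqrt k$-Lipschitz, Gaussian concentration yields
\begin{equation}\label{eq:Y}
\Ex e^{2Y}\le e^{Ck},\qquad \Pb(Y>Ck+x)\le e^{-x^2/(2k)} .
\end{equation}

Consider (ii). The bound on the measure is \eqref{eq:mills}. The region is empty if $b=0$, so let $s=s_b<\infty$. Write $y=g^Tu_0$ and $\xi=\bigl||y|-s\bigr|$, and let $u^\perp$ be the component of $u$ orthogonal to $u_0$. If $g$ is in the region, then $s$ lies between $|y|$ and $|g^Tu|$. As $1-u^Tu_0\le1/(2\lambda^2)$, we obtain
\[
\xi\le|g^T(u-u_0)|\le\frac{s+\xi}{2\lambda^2}+|g^Tu^\perp|,\qquad\text{and so}\qquad \lambda\xi-s/\lambda\le2\lambda|g^Tu^\perp| .
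\]
Sum this over the $k$ rows. The right-hand side is at most $2Y$, with $T$ projected orthogonally to $u_0$, and this $Y$ is independent of the values $g_i^Tu_0$. By Markov's inequality the probability in question is at most $e^{Ck}(\Ex e^{s/\lambda-\lambda\xi})^k$. If $s\le\lambda/2$, then $\varphi(s+x)\le\varphi(s)e^{s|x|}$ and \eqref{eq:mills} give
\[
\Ex e^{s/\lambda-\lambda\xi}\le\frac{4\sqrt e\,\varphi(s)}{\lambda-s}\le CB\alpha r .
\]
If $s>\lambda/2$, we split according to whether $|y|\ge s/2$. For $\lambda^2\ge32$ this bounds the same expectation by $e^{s/\lambda}(e^{-s^2/8}+e^{-\lambda s/2})\le2e^{-\lambda^2/64}$, which is at most $2\alpha r$ by \eqref{eq:tail}.

Consider (iii), say for $v$. A change of sign forces $|g^Tv_0|\le|g^T(v-v_0)|$. Splitting according to whether $|g^Tv_0|\le\sqrt r$ and using \eqref{eq:sidak} and \eqref{eq:tail}, we bound the measure by $B\alpha\sqrt r+e^{-\tau^2/(2r)}\le2B\alpha\sqrt r$. If all $k$ rows are in the region, then $\sum_{i\le k}|g_i^Tv_0|\le Y/\lambda$, where now $x_0=v_0$. By \eqref{eq:Y} and \eqref{eq:tail},
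\[
\Pb(Y>k\tau/\sqrt r)\le e^{-k\tau^2/(8r)}\le(\alpha r)^k .
\]
In the remaining case all $k$ rows lie in $R_{u_0,b_0}$ and $\sum_{i\le k}|g_i^Tv_0|\le k\sqrt r$. By Markov's inequality and \eqref{eq:sidak}, this has probability at most
\[
e^k\Bigl(\Ex\bigl[\mathbf 1_{R_{u_0,b_0}}(g)\,e^{-|g^Tv_0|/\sqrt r}\bigr]\Bigr)^k\le e^k\Bigl(\int_0^\infty e^{-x}B\alpha x\sqrt r\,dx\Bigr)^k=(eB\alpha\sqrt r)^k. \qedhere
\]
\end{proof}

The next lemma says that regions which almost coincide in measure have almost the same fluctuation. It covers distortions of constant size as well as small ones.

\begin{lemma}\label{lem:chain}
Let $A\ge1$ and $B=C_1A$, with $C_1$ a large absolute constant. For every $\eps\in(0,1]$ there is $\eta=\eta(A,\eps)\in(0,1)$ with the following property. If $0<\delta\le1$ and
\begin{equation}\label{eq:K}
K:=Am\delta^2\ge\log N_\tau+d\log(1/\eta),
\end{equation}
then, with probability at least $1-e^{-K}$, all $E,E'\in\F$ satisfy
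\begin{equation}\label{eq:equi}
|G(E)|\le B\delta/2,\qquad\text{and}\qquad |G(E)-G(E')|\le\eps\delta\quad\text{if }\gamma(E\sd E')\le\eta\alpha .
\end{equation}
\end{lemma}

\begin{proof}
We take $\eta$ small in terms of $A$ and $\eps$, which also makes $K$ large. For $r\le1/(4B)$, an $(r/\tau)$-net of $\X$ and an $r$-net of $[0,b_*]$ give a subfamily of $\F$ of size at most
\begin{equation}\label{eq:net}
N_\tau^3(2/r)^{3d}\cdot4B/r\le N_\tau^3r^{-8d}
\end{equation}
that contains a region $r$-close to each $E\in\F$. Let $\F_j$ be this subfamily for $r_j=\eta^{2^j}$, $j\ge0$, and let $E_j\in\F_j$ be $r_j$-close to $E$. Then $|\F_j|\le\exp(8\cdot2^jK)$. Let $J\ge0$ be the first index with $r_J\le\delta^4$.

\emph{End of the chain.} Take $k=\lceil\eps\delta m/60\rceil$. By \eqref{eq:K}, $\eps\delta m/60\ge\eps K/(60A)\ge d$, so $k\ge d$ and $5k/m\le\eps\delta/6$. Since $\sqrt{r_J}\le\delta r_J^{1/4}$, we have $CB\sqrt{r_J}\,m/k\le r_J^{1/8}$ and $CB\sqrt{r_J}\le\eps\delta/12$. Lemma~\ref{lem:local} then gives $|G(E)-G(E_J)|\le\eps\delta/4$ for all $E$, except with probability
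\[
5|\F_J|\,r_J^{k/8}\le5\exp\Bigl(2^JK\Bigl(8-\frac{\eps\log(1/\eta)}{480A}\Bigr)\Bigr)\le e^{-2K}.
\]

\emph{Middle of the chain.} For fixed regions with $\gamma(E\sd E')\le p\alpha$, the inequalities of Bernstein and Bennett give
\begin{align}
\Pb\bigl(|G(E)-G(E')|>C(\sqrt{px/m}+x/m)\bigr)&\le2e^{-x},\label{eq:bernstein}\\
\Pb\bigl(|G(E)-G(E')|>x\bigr)&\le2\exp\bigl(-\tfrac14mx\log(1+x/p)\bigr).\label{eq:bennett}
\end{align}
Suppose that $J\ge1$. For $j<J$ there are at most $\exp(24\cdot2^jK)$ links $(E_j,E_{j+1})$, and Lemma~\ref{lem:local} allows $p=CB\sqrt{r_j}$ for each of them. Apply \eqref{eq:bernstein} with $x=27\cdot2^jK$. Except with probability $e^{-2K}$, all $E$ satisfy
\[
|G(E_J)-G(E_0)|\le CB\delta\sum_{j<J}\bigl(2^{j/2}r_j^{1/4}+2^j\delta\bigr)\le CB\delta\bigl(\eta^{1/4}+2^J\delta\bigr).
\]
From $r_{J-1}>\delta^4$ we get $2^J\delta\le8\delta\log(1/\delta)/\log(1/\eta)\le3/\log(1/\eta)$. The last display is thus at most $\eps\delta/12$. Whether or not $J=0$, we conclude that $|G(E)-G(E_0)|\le\eps\delta/3$ for all $E$.

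\emph{Beginning of the chain.} If $\gamma(E\sd E')\le\eta\alpha$, then $\gamma(E_0\sd E_0')\le p\alpha$ with $p=CB\sqrt\eta$. Apply \eqref{eq:bennett} with $x=\eps\delta/3$. By concavity $\log(1+a\delta)\ge\delta\log(1+a)$ for $a\ge0$, so the exponent has magnitude at least $\frac{\eps K}{12A}\log(1+\frac{\eps}{3p})\ge19K$. There are at most $e^{16K}$ choices of $(E_0,E_0')$. This proves the second claim, with a further failure probability of at most $e^{-2K}$.

Finally, apply \eqref{eq:bernstein} with $E'=\emptyset$, $p=B$ and $x=11K$. Except with probability $e^{-2K}$, we get $|G|\le C(\sqrt{AB}+A)\delta$ on $\F_0$. This proves the first claim when $C_1$ is large. The total failure probability is at most $4e^{-2K}\le e^{-K}$.
\end{proof}

\subsection{Uniform concentration of the adaptive embedding}

Our main theorem makes \eqref{eq:fixed} hold for all references and test signals at once. Although three signals vary, $N_\tau$ appears only to the first power. This is essential for the constant in \eqref{eq:law}.

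\begin{theorem}\label{thm:main}
Let $\X\subset\Sp$ have dimension at most $d$, and let $\nu$ stand for either $\mu$ or $\bar\mu$. For all $m\le M$ and $\delta>0$,
\begin{equation}\label{eq:main1}
\Pb\Bigl(\sup_{z\in\X^3}|D(z)-\nu(z)|>\delta\Bigr)\le C^dN_\tau\,e^{-cm\delta^2}.
\end{equation}
Moreover, for each $\eps\in(0,1/2)$ there is $C_\eps$, depending only on $\eps$, such that for $\tau\ge C_\eps$, $0<\delta\le1-\eps$ and $x>0$,
\begin{align}
\Pb\Bigl(\sup_{z\in\X^3}|D(z)-\nu(z)|>(1+\eps)\delta\Bigr)&\le C_\eps^dN_\tau\,e^{-m\kappa(\delta)},\label{eq:main2}\\
\Pb\Bigl(\exists z\in\X^3:\ \eps\le\nu(z)\le1-\eps,\ \ \kl(D(z)\|\nu(z))>(1+\eps)x\Bigr)&\le C_\eps^dN_\tau\,e^{-mx}.\label{eq:main3}
\end{align}
\end{theorem}

\begin{proof}
On the event \eqref{eq:equi} we have $\Gamma_u(b_*)\ge1$ for all $u\in\X$. This is clear if $b_*=1/\alpha$, and otherwise $\Gamma_u(B)\ge B/2\ge1$. The integrand in \eqref{eq:parts} therefore vanishes beyond $b_*$, and below $b_*$ its magnitude is at most $|G(R_{u,b})|$. By \eqref{eq:var}, $|\mu-\bar\mu|\le B\delta/2$. Also $|D-\bar\mu|\le B\delta$, by \eqref{eq:nested} with $b=1$. Lemma~\ref{lem:chain} with $A=\eps=1$ now gives, for $\delta\le1$,
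\[
\Pb\bigl(\sup|D-\nu|>3B\delta/2\bigr)\le\eta^{-d}N_\tau e^{-m\delta^2},
\]
since the right-hand side exceeds $1$ when \eqref{eq:K} fails. Rescaling $\delta$ proves \eqref{eq:main1}.

For the other two bounds we use Lemma~\ref{lem:chain} with $A=4/\eps$ and with an accuracy $\eps'$, depending only on $\eps$, in place of its $\eps$. This fixes $B$ and $\eta$. Choose $\vartheta>0$ so that $B^2\vartheta$ is a sufficiently small multiple of $\min\{\eta,\eps'\}$. For each fixed $b>0$ we have $s_b/t\to1$ as $\tau\to\infty$. For $\tau\ge C_\eps$ we may thus assume
\begin{equation}\label{eq:large}
B<1/\alpha,\qquad \log(s_\vartheta/s_B)\le\vartheta,\qquad Q(t)\le\vartheta .
\end{equation}
By \eqref{eq:var}, each $F_z$ has variation at most $\vartheta/2$ on $[\vartheta,B]$.

\emph{Step 1: representative triples.} Take a $(\vartheta/\tau)$-net of $\X$ with at most $N_\tau(2/\vartheta)^d$ points. For each net point $u_0$, define $v^\perp$ and $q_v$ relative to $u_0$. Partition $\X$ into at most $(8/\vartheta)^d\lceil1/\vartheta\rceil$ classes of diameter at most $\vartheta$ on which $q_v(t)$ varies by at most $\vartheta$, and choose a representative of each class. Given $z=(u,v,w)$, let $z_0$ consist of a net point $u_0$ nearest to $u$ and the corresponding representatives $v_0,w_0$ of $v,w$. The triples $z_0$ form a deterministic set of size at most $C_\eps^dN_\tau$.

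We claim that, given $g^Tu_0=t$, the signs $\sigma_v$ and $\sigma_{v_0}$ differ with probability at most $3\vartheta$. If $q_v(t)\le\vartheta$, this probability is at most $q_v(t)+q_{v_0}(t)\le3\vartheta$. The case $q_v(t)\ge1-\vartheta$ is symmetric. Otherwise $Q(t)\le\vartheta$ implies $|u_0^Tv|\le\|v^\perp\|$, so that $\|v^\perp\|\ge1/\sqrt2$. The unit vectors along $v^\perp$ and $v_0^\perp$ are then within $3\vartheta$. The two signs are determined by half-spaces in $g^\perp$ that have these normals and whose measures differ by at most $\vartheta$. Rotating one normal to the other costs at most $3\vartheta/2$ by \eqref{eq:rot}, and shifting the boundary costs at most $\vartheta$. This proves the claim.

Replacing $t$ by $s_b$, with $b\in[\vartheta,B]$, changes each of the two signs with probability at most $\vartheta/4$, by \eqref{eq:large}. Integrating over $b\in[0,B]$ gives $\gamma(R_{u_0,B}\cap\{\sigma_v\ne\sigma_{v_0}\})\le5B\vartheta\alpha$, and likewise for $w$. With \eqref{eq:mills} we obtain, for all $b\le B$,
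\begin{equation}\label{eq:rep}
\max\bigl\{\gamma(R_{u,b}\sd R_{u_0,b}),\ \gamma(W_{z,b}\sd W_{z_0,b})\bigr\}\le CB\vartheta\alpha\le\eta\alpha .
\end{equation}
In particular $|\bar\mu(z)-\bar\mu(z_0)|\le CB\vartheta\le\eps'$. On $[\vartheta,B]$ the function $F_z$ is within $2\vartheta$ of $\bar\mu(z)$, and likewise for $z_0$, so $|F_z-F_{z_0}|\le CB\vartheta$ there. Since $|b-1|\ge1/2$ for $b<\vartheta$, it follows that
\begin{equation}\label{eq:bias}
\Bigl|\int_1^b(F_z-F_{z_0})\Bigr|\le CB\vartheta\,|b-1|\qquad(0\le b\le B).
\end{equation}

\emph{Step 2: comparison of $z$ with $z_0$.} We work on the event \eqref{eq:equi}. Comparison with the empty region gives $|G(R_{u,b})|\le\eps'\delta$ for $b\le\vartheta$. Splitting \eqref{eq:parts} at $\vartheta$, we find that for every triple
\begin{equation}\label{eq:means}
|\mu-\bar\mu|\le\eps'\delta+B\delta\vartheta/4\le2\eps'\delta .
\end{equation}
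Almost surely no net point has ties. Hence there is $\beta\le B$ with $\Gamma_{u_0}(\beta)=1$, and $|\beta-1|=|G(R_{u_0,\beta})|\le B\delta/2$. By \eqref{eq:rep} and \eqref{eq:equi},
\[
|\Gamma_u(\beta)-1|\le\eps'\delta,\qquad |G(W_{z,\beta})-G(W_{z_0,\beta})|\le\eps'\delta .
\]
At $b=\beta$ the right-hand side of \eqref{eq:bias} is also at most $\eps'\delta$. We now apply \eqref{eq:nested} to both $z$ and $z_0$ at the same level $\beta$. It shows that the two values of $D-\bar\mu$ differ by at most $3\eps'\delta$. Together with \eqref{eq:means}, this gives
\begin{equation}\label{eq:transfer}
|\nu(z)-\mu(z_0)|\le5\eps',\qquad \bigl|(D(z)-\nu(z))-(D(z_0)-\mu(z_0))\bigr|\le7\eps'\delta .
\end{equation}

\emph{Step 3: union bound.} For \eqref{eq:main2}, note that $K=4m\delta^2/\eps\ge m\kappa(\delta)$. If \eqref{eq:K} fails, the bound is trivial once $C_\eps\ge1/\eta$. Otherwise \eqref{eq:transfer} holds except with probability $e^{-m\kappa(\delta)}$. It remains to take $\eps'\le\eps/7$ and to apply the second bound of \eqref{eq:fixed} to all representative triples.

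For \eqref{eq:main3} we may assume $x\le A$, because the relative entropy in question is at most $\log(1/\eps)$. Put $\delta=\sqrt{x/A}$, so that $K=mx$. As before, we may assume \eqref{eq:K}. Outside an event of the stated probability, \eqref{eq:transfer} holds and $\kl(D(z_0)\|\mu(z_0))\le x$ for all $z_0$. The function $\psi(a,p)=\sqrt{\kl(a\|p)}/|a-p|$ extends to a positive continuous function on the compact set $[0,1]\times[\eps/2,1-\eps/2]$. If $\eps\le\nu(z)\le1-\eps$ and $\eps'\le\eps/10$, the points $(D(z),\nu(z))$ and $(D(z_0),\mu(z_0))$ lie in this set and differ by at most $12\eps'$ in each coordinate. By \eqref{eq:transfer},
\[
\sqrt{\kl(D(z)\|\nu(z))}\le\frac{\psi(D(z),\nu(z))}{\psi(D(z_0),\mu(z_0))}\sqrt x+7\eps'\sqrt x\,\max\psi .
\]
By uniform continuity this is at most $\sqrt{(1+\eps)x}$ when $\eps'$ is small enough in terms of $\eps$.
\end{proof}

By \eqref{eq:main1}, $O(\delta^{-2}n\log\log(3M/m))$ bits suffice for the whole sphere at every pool size. For $s$-sparse signals, $O(\delta^{-2}s[\log(en/s)+\log\log(3M/m)])$ bits suffice.

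The theorem of \cite{vm} is phrased in terms of relative error. The next result is its uniform counterpart in that form. It applies to every pool size and to arbitrarily small means.

\begin{theorem}\label{thm:relative}
For all $m\le M$ and $\eps,\delta\in(0,1]$,
\[
\Pb\bigl(\exists z\in\X^3:\ |D(z)-\mu(z)|>\eps\mu(z)+\delta\bigr)\le N_\tau^3(2/\delta)^{Cd}e^{-cm\eps\delta}.
\]
\end{theorem}

\begin{proof}
Let $B=2$, $h=c_0\delta$ with $c_0$ a small constant, $r=h^4$ and $k=\lceil hm\rceil$. We may assume $hm\ge d$, as otherwise the bound is trivial. Take the subfamily of \eqref{eq:net}, and divide $[0,b_*]$ into intervals with lengths between $h$ and $2h$. By Lemma~\ref{lem:local} and binomial tail bounds, the following hold except with probability $N_\tau^3(2/\delta)^{Cd}e^{-chm}$. First, $\Gamma(E\sd E_0)\le10h$ whenever $E$ is $r$-close to a member $E_0$ of the subfamily. Second, every net point $u_0$ has no ties, satisfies $\Gamma_{u_0}(b_*)\ge1$, and has at most $4hm$ values $b_i(u_0)$ in each interval.

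Let $z_0$ be a triple of net points nearest to $z$. For all $b\le b_*$, both $|\Gamma_u(b)-\Gamma_{u_0}(b)|$ and $|\Gamma(W_{z,b})-\Gamma(W_{z_0,b})|$ are at most $20h$. Using \eqref{eq:nested} at a level where $\Gamma_{u_0}=1$, we get $|D(z)-D(z_0)|\le40h$.

The functions $\min\{\Gamma_u,1\}$ and $\min\{\Gamma_{u_0},1\}$ differ by at most $20h$ on all of $[0,1/\alpha]$. By integration by parts and \eqref{eq:var}, $\mu(z)$ is within $20h$ of $\frac1m\sum_{i\in l(u_0)}F_z(b_i(u_0))$. By the first claim of Lemma~\ref{lem:local}, the integral of $F_z-F_{z_0}$ over each interval $I$ has magnitude at most $Ch^2$. Hence $\sup_I|F_z-F_{z_0}|\le Ch+\mathrm{TV}_I(F_z-F_{z_0})$. These variations sum to at most $2$, and each interval holds a fraction at most $4h$ of the selected rows. Thus $|\mu(z)-\mu(z_0)|\le Ch$.

Finally, Bernstein's inequality, applied given $\Phi u_0$, shows that $|D(z_0)-\mu(z_0)|\le\eps\mu(z_0)+\delta/2$ except with probability $2e^{-m\eps\delta/6}$. A union bound over $z_0$ completes the proof when $c_0$ is small.
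\end{proof}

With $\delta=\eps\mu_0$, we obtain relative error $2\eps$ for all triples on the sphere with $\mu\ge\mu_0$, using $O(\eps^{-2}\mu_0^{-1}n\log(\tau/(\eps\mu_0)))$ bits.

\subsection{Optimality}

We now show that references separated by a large multiple of $1/\tau$ behave like independent trials. Among $J$ of them, any value of the Hamming distance whose Chernoff exponent is smaller than $\log J$ is nearly attained.

\begin{theorem}\label{thm:converse}
For each $\eps\in(0,1/2)$ there is $L=L(\eps)$ with the following property. Let $a,p\in[\eps,1-\eps]$ satisfy $V:=m(a-p)^2\ge L$. Let $z_1,\dots,z_J$ be fixed triples with $\bar\mu(z_j)=p$, whose references satisfy $\|u_j\pm u_k\|\ge L/\tau$ for $j\ne k$ and both signs. If
\[
\log J\ge(1+\eps)\,m\,\kl(a\|p),
\]
then, with probability at least $1-e^{-V/L}$, some $j$ satisfies $|D(z_j)-a|\le\eps|a-p|$.
\end{theorem}

\begin{proof}
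Put $\delta=|a-p|$, $I=m\,\kl(a\|p)$ and $\zeta=\eps^2/216$. Then $2V\le I\le2V/\eps$. After discarding triples we may assume $J=\lceil e^{I+\zeta V}\rceil\ge2$. Write $R_j=R_{u_j,1}$ and $W_j=W_{z_j,1}$. These regions have measures $\alpha$ and $p\alpha$.

\emph{Overlaps.} The separation forces $\tau\ge L/\sqrt2$, so $t\ge\tau/2$ for large $L$. It also gives $\|u_j\pm u_k\|^2\le4-L^2/\tau^2$. On $R_j\cap R_k$, one of $|g^T(u_j\pm u_k)|$ is at least $2t$. Each of these two events has probability at most $2Q(s)$, where $s^2=t^2+L^2/16$. Since $Q(s)e^{s^2/2}$ is decreasing,
\[
\gamma(R_j\cap R_k)\le\omega\alpha,\qquad \omega=2e^{-L^2/32}.
\]

\emph{Change of measure.} Define
\[
h_j=\frac{a-p}{p}\mathbf 1_{W_j}-\frac{a-p}{1-p}\mathbf 1_{R_j\setminus W_j},\qquad \Lambda_j=\prod_{i=1}^M(1+h_j(g_i)).
\]
We have $\Ex h_j=0$, and both $|h_j|$ and $|\log(1+h_j)|$ are at most $(\delta/\eps)\mathbf 1_{R_j}$. Thus $\Lambda_j$ is the density of a probability law $\Pb_j$, and
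\begin{equation}\label{eq:cross}
\Ex\Lambda_j\Lambda_k=(1+\Ex h_jh_k)^M\le e^{\omega V/\eps^2}\qquad(j\ne k).
\end{equation}
For $0<\xi\le1$, let $\mathcal A_j(\xi)$ be the event that $\Gamma(W_j)$ and $\Gamma(R_j\setminus W_j)$ are within $\xi\delta$ of $a$ and $1-a$, respectively. Under $\Pb_j$ the two counts are binomial with means $ma$ and $m(1-a)$, so Bernstein's inequality gives
\begin{equation}\label{eq:typical}
\Pb_j(\mathcal A_j(\xi)^c)\le4e^{-\xi^2V/3}.
\end{equation}
Furthermore,
\[
\log\Lambda_j=m\Gamma(W_j)\log\frac ap+m\Gamma(R_j\setminus W_j)\log\frac{1-a}{1-p},
\]
so $|\log\Lambda_j-I|\le\zeta V$ on $\mathcal A_j(\eps\zeta/2)$.

\emph{Second moment.} Let $U=J^{-1}\sum_j\Lambda_j\mathbf 1_{\mathcal A_j(\eps\zeta/2)}$ and $Z=\max_j\log\Lambda_j$. By \eqref{eq:typical}, $\Ex U\ge1/2$ for large $L$. The diagonal terms contribute at most $e^{I+\zeta V}/J\le1$ to $\Ex U^2$, so \eqref{eq:cross} gives $\Ex U^2\le2e^{\omega V/\eps^2}$. Therefore
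\begin{equation}\label{eq:second}
\Pb(Z\ge I-\zeta V)\ge\Pb(U>0)\ge\frac{(\Ex U)^2}{\Ex U^2}\ge\tfrac18e^{-\omega V/\eps^2}.
\end{equation}

\emph{Concentration.} We use Talagrand's inequality in the form of \cite{kr}. Let $Z'=\max_j\sum_if_j(g_i)$, where the $f_j$ are centered and bounded in magnitude by $b$, and each sum has variance at most $\sigma^2$. Then
\[
\Pb(|Z'-\Ex Z'|\ge x)\le2\exp\Bigl(-\frac{x^2}{2\sigma^2+4b\,\Ex Z'+3bx}\Bigr).
\]
All the $\log\Lambda_j$ have mean $-m\,\kl(p\|a)$. The inequality thus applies to $Z'=Z+m\,\kl(p\|a)$, with $b=2/\eps$ and $\sigma^2=V/\eps^2$. By Jensen's inequality $\Ex Z\le\log J$, so $\Ex Z'\le CV/\eps$. Hence
\[
\Pb(|Z-\Ex Z|\ge\zeta V)\le2e^{-c_1V},
\]
where $c_1>0$ depends only on $\eps$. Choose $L$ so large that $\omega/\eps^2\le c_1/2$ and $e^{c_1L/2}>16$. Then \eqref{eq:second} forces $\Ex Z\ge I-2\zeta V$. Consequently $Z\ge I-3\zeta V$ except with probability $2e^{-c_1V}$.

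\emph{Conclusion.} By the change of measure and \eqref{eq:typical},
\[
\sum_j\Pb\bigl(\{\log\Lambda_j\ge I-3\zeta V\}\cap\mathcal A_j(\eps/3)^c\bigr)\le Je^{-I+3\zeta V}\cdot4e^{-\eps^2V/27}\le8e^{-\eps^2V/54}.
\]
So some $\mathcal A_j(\eps/3)$ occurs, except with probability $2e^{-c_1V}+8e^{-\eps^2V/54}$, which is at most $e^{-V/L}$ for large $L$. On that event $|\Gamma_{u_j}(1)-1|\le2\eps\delta/3$, and \eqref{eq:nested} gives $|D(z_j)-a|\le\eps\delta$.
\end{proof}

Every set contains enough separated references. Take a maximal family $u_1,\dots,u_J\in\X$ with $\|u_j\pm u_k\|\ge L/\tau$. The $2J$ balls of radius $L/\tau$ around the points $\pm u_j$ cover $\X$. Moving their centers into $\X$ at most doubles the radius, so Definition~\ref{def:dim} gives
\begin{equation}\label{eq:packing}
N_\tau\le2J(4L)^d .
\end{equation}
The upper and lower bounds therefore meet.

\begin{corollary}\label{cor:threshold}
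Fix $\eps,\delta_0\in(0,1)$. Consider a sequence of instances with $m\to\infty$, $0<\delta\le\delta_0$ and $d=o(\log N_\tau)$, in which every $u\in\X$ makes every angle in $(0,\pi)$ with some $v\in\X$. For $\nu=\mu$ and for $\nu=\bar\mu$,
\[
\Pb\Bigl(\sup_{z\in\X^3}|D(z)-\nu(z)|>\delta\Bigr)\longrightarrow
\begin{cases}0&\text{if }m\kappa(\delta)\ge(1+\eps)\log N_\tau,\\ 1&\text{if }m\kappa(\delta)\le(1-\eps)\log N_\tau .\end{cases}
\]
The second limit holds even if the supremum is restricted to pairs. For $\X=\Sp$ the assumptions on $\X$ hold whenever $M/m\to\infty$, for any sequence of dimensions $n\ge2$, and the threshold is \eqref{eq:law}.
\end{corollary}

\begin{proof}
Write $H=\log N_\tau$. Since $H\le d\log(4\tau)$, we have $\tau\to\infty$. Let $\eps_1>0$ be a small constant. For the first limit, apply \eqref{eq:main2} with $\eps_1$ and $\delta/(1+\eps_1)$. Uniform continuity of $\kappa(\delta)/\delta^2$ on $[0,\delta_0]$ gives $\kappa(\delta/(1+\eps_1))\ge\kappa(\delta)/(1+\eps/2)$, and so the bound tends to $0$.

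For the second limit we apply Theorem~\ref{thm:converse} with $\eps_1$. By \eqref{eq:packing}, there are $J$ separated references with $\log J\ge(1-o(1))H$. Passing to subsequences, we may assume $\delta\to\delta_*$.

If $\delta_*=0$, match each reference with an orthogonal signal, so that $\mu=\bar\mu=p=1/2$. Take
\begin{equation}\label{eq:target}
|a-p|=(1+3\eps_1)\max\bigl\{\delta,\ m^{-1/2}\min\{m,H\}^{1/4}\bigr\}.
\end{equation}
Then $|a-p|\to0$, $V\to\infty$ and $m\,\kl(a\|p)\le(1+3\eps_1)^2(1-\eps+o(1))H$. For small $\eps_1$ the theorem applies, and with probability tending to $1$ it gives a pair with $|D-p|>\delta$.

If $\delta_*>0$, fix $0<p<a<1$ with $a-p>\delta_*$ and $\kl(a\|p)<(1+\eps/2)\kappa(\delta_*)$. By \eqref{eq:curve}, each reference belongs to a pair with $\bar\mu=p$. For small $\eps_1$ the theorem applies, and it needs only $e^{O(m)}$ of these pairs. With probability tending to $1$, one of them has $D-\bar\mu\ge(1-\eps_1)(a-p)>\delta_*+2\eps_1$. This settles the case $\nu=\bar\mu$.

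To pass to $\mu$, let $0<\vartheta\le\eps_1$. For a fixed reference, binomial tail bounds show that $\Gamma_u(\vartheta)\le\eps_1$ and $\Gamma_u(1/\vartheta)\ge1$, except with probability $(e\vartheta/\eps_1)^{\eps_1m}+e^{-m/(8\vartheta)}$. For a small fixed $\vartheta$, both inequalities hold for all the $e^{O(m)}$ references with probability tending to $1$. The variation of $F_z$ on $[\vartheta,1/\vartheta]$ tends to $0$ by \eqref{eq:var}. Thus \eqref{eq:parts} gives $|\mu-\bar\mu|\le\eps_1+o(1)$ for all these pairs, which suffices.

For the sphere, $d=2n$ and $H=(n-1)\log\tau+O(n)\sim\frac{n-1}2\log\log(M/m)$.
\end{proof}

The last result determines when the count $O(\delta^{-2}\log N)$ of \cite{vm} is optimal and what replaces it otherwise. It involves no limits.

\begin{corollary}\label{cor:finite}
Let $n\ge2$, $N\ge3$, $m\le M$ and $K=\min\{\log N,\ n\log\tau,\ m\}$. For $\nu=\mu$ and for $\nu=\bar\mu$,
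\[
c\sqrt{K/m}\ \le\sup_{\X\subset\Sp,\ |\X|\le N}\Ex\max_{z\in\X^3}|D(z)-\nu(z)|\ \le\ C\sqrt{K/m}.
\]
\end{corollary}

\begin{proof}
For the upper bound, integrate \eqref{eq:main1} with $d=\min\{\log_2N,2n\}$ and use $|D-\nu|\le1$.

For the lower bound we use only orthogonal pairs, for which $\nu=1/2$. Suppose first that $\tau$ and $K$ both exceed a large constant. By \eqref{eq:packing}, the sphere contains $J\le N/2$ references that are separated as in Theorem~\ref{thm:converse} with $\eps=1/4$, and such that $\log J\ge K/4$. Add an orthogonal signal for each of them. Take $p=1/2$ and $a=1/2+\frac15\sqrt{K/m}$. Since $\frac54m\,\kl(a\|p)\le K/5$, the theorem gives the claim.

Otherwise $K\le Ck$, where $k=\min\{n-1,\lfloor\log_2(N-1)\rfloor\}\ge1$. Let $u$ be the last coordinate vector. Let $\X$ consist of $u$ and the $2^k$ unit vectors whose first $k$ coordinates are $\pm k^{-1/2}$. For $i\in l(u)$, let $h_i$ consist of the first $k$ coordinates of $\sigma_u(g_i)g_i$. These $m$ vectors are independent and standard Gaussian. Let $\bar h$ be their average and let $v=\mathrm{sign}(\bar h)/\sqrt k$, viewed as an element of $\X$. Given $\bar h$, each $h_i^Tv$ is normal with mean $\|\bar h\|_1/\sqrt k$ and variance $1-1/m$. Hence $\Ex[D(u,v,u)\mid\bar h]\le Q(\|\bar h\|_1/\sqrt k)$. With probability at least $1/2$ we have $\|\bar h\|_1/\sqrt k\ge c\sqrt{k/m}$. It follows that $\Ex[1/2-D(u,v,u)]\ge c\min\{1,\sqrt{k/m}\}$.
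\end{proof}

\section{Applications}

\subsection{Nearest neighbors at low contrast}

The first application in \cite{vm} is to tell weakly correlated signals from uncorrelated ones. Say that $\Phi$ \emph{resolves} a correlation $\rho>0$ if a single threshold on the Hamming distance accepts every pair on the sphere with $u^Tv\ge\rho$ and rejects every pair with $u^Tv\le0$.

\begin{corollary}
Let $m\to\infty$, $\ell=\log(M/m)\to\infty$ and $\rho^2\ell\to0$, and put
\[
m_*=\frac{\pi(n-1)}{\rho^2}\cdot\frac{\log\ell}{\ell}.
\]
For fixed $\eps\in(0,1)$, the probability that $\Phi$ resolves $\rho$ tends to $1$ if $m\ge(1+\eps)m_*$, and to $0$ if $m\le(1-\eps)m_*$.
\end{corollary}

\begin{proof}
By \eqref{eq:curve} and $\alpha\sim2\varphi(t)/t$, a pair with correlation $\rho$ has $\bar\mu=1/2-2\delta$, where $2\delta\sim\rho\tau/\sqrt{2\pi}\to0$. Hence $m\kappa(\delta)/\log N_\tau\sim m/m_*$. In the first case, Corollary~\ref{cor:threshold} with a slightly smaller distortion shows that the threshold $1/2-\delta$ works. In the second case, apply Theorem~\ref{thm:converse} twice, with $|a-p|$ as in \eqref{eq:target}. Taking $p=1/2$ and $a<p$ gives an orthogonal pair with $D<1/2-\delta$. Taking $p=1/2-2\delta$ and $a>p$ gives a pair of correlation $\rho$ with $D>1/2-\delta$. No threshold treats both pairs correctly.
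\end{proof}

Sign random projections resolve $\rho$ with $O(n/\rho^2)$ bits. Relative to this count, adaptation divides the number of bit comparisons by a factor of order $\ell/\log\ell$. However, storing the locations takes $\log_2\binom Mm\sim m\ell/\log2$ bits, which at the threshold is of order $n\rho^{-2}\log\ell$. When every reference must be served, a large pool thus saves comparisons at a slowly growing cost in storage.

\subsection{Compressed linear classifiers}

The second application in \cite{vm} uses the weight vector of each class as a reference, and assigns a feature vector to the class at the smallest Hamming distance. Suppose that the weights have unit norm and that $m\ge C\delta^{-2}(n\log\tau+x)$. By \eqref{eq:main1}, the following holds with probability at least $1-e^{-x}$. The compressed and uncompressed classifiers agree on every input for which the value \eqref{eq:curve} of the best class is more than $2\delta$ below that of every other class. The event depends only on $\Phi$. The guarantee therefore covers any number of classes, weights trained with the embedding in place, and inputs chosen by someone who knows the matrix.

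\section{Conclusions}

We showed that the adaptive embedding is accurate for all references at once, and that the price of choosing $m$ projections out of $M$ is a factor of order $\log\log(M/m)$ in the code length. This factor is necessary. The order of the bounds holds at every pool size, whereas the exact constant is asymptotic in $M/m$, and we have not quantified how fast it is approached. The proofs rely on rotation invariance, and the case of structured matrices remains open.

\end{document}
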